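\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\DB}{D^{\mathrm{BASE}}}
\newcommand{\DQ}{D^{\mathrm{QEP}}}
\newcommand{\Dt}{\widetilde D}
\newcommand{\Zt}{\widetilde Z}
\DeclareMathOperator{\diag}{diag}

\title{Is Mean Square Essential for Quantization Error Compensation?\\
Best Constants, Worst Cases and Typical Runs in Linear Networks}
\author{Claude}
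\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several quantization methods correct each layer of a network for the error made in the layers before it. Guo proved that, in linear networks with dithered rounding, this compensation never increases the mean-square output error. We determine how far the guarantee extends to other criteria. Up to affine changes, the square is the only continuous function of the error norm for which it holds. For independent symmetric rounding errors and networks with a common row space, compensation acts on the uncompensated error as an explicit average of martingale transforms, and the best constant in the comparison equals the norm of this operator. At depth $L$ the $L^p$ error grows by a factor of at most $\min\{p^*-1,L\}$, where $p^*=\max\{p,p/(p-1)\}$. This order is attained at every constant strength strictly between $0$ and $1$. At full strength the operator is the Rademacher projection, and the sharp order is the square root of the former. For $1<p<\infty$, a bound independent of depth and width holds in all linear networks. With actual uniform dither, compensation can multiply the worst-case error by order $L$, the largest of $m$ output errors by order $\log m/\log\log m$, and the error of almost every run by $e^{cL}$. We also settle, in the negative, the comparison of Lipschitz error bounds that Guo left open for uniform dither.
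\end{abstract}

\section{Introduction}

Post-training quantization usually rounds the weight matrices of a network in order, with the help of calibration data \cite{gptq}. By the time a layer is reached, its input has already been perturbed. Quantization error propagation (QEP) \cite{qep} and related methods \cite{gptaq,qronostheory} respond by moving the weights, before rounding, towards the least-squares fit of the unperturbed output. In QEP a strength $\alpha_l\in[0,1]$ sets the length of this move. We write BASE for rounding without it.

Guo \cite[Theorem~8]{guo} compared the two schemes over a whole linear network. If the strengths are fixed in advance and the weights are rounded with subtractive dither, the expected squared Frobenius error of QEP is at most that of BASE, at every depth. A network, however, is quantized once. Its user may care about the chance of a bad draw, the worst draw, a typical draw, or the worst output coordinate. An ordering of second moments decides none of these. We ask for which criteria the guarantee holds, and by what factor it fails for the others.

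Earlier analyses do not answer this. The proof in \cite{guo} propagates second-moment matrices and gives no other moments. Its counterexamples for fixed rounding errors concern one realization and do not compare the two error distributions. The tail and entrywise estimates in \cite{spfq,qronostheory} are upper bounds for individual algorithms.

Our starting point is that both output errors are polynomials in the rounding errors. They contain the same monomials, and compensation multiplies each monomial by a number in $[0,1]$. The monomials are orthogonal, so the mean square decreases. Under other criteria, shrinking some monomials can destroy a cancellation among all of them. The operator that does the shrinking depends only on the strengths, and martingale inequalities determine its size.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{An identity and the best constant} (Section~\ref{sec:operator}). Compensation is an average of martingale transforms taken backwards through the layers (Proposition~\ref{prop:identity}). The norm of this operator is the exact constant in the comparison (Theorem~\ref{thm:exact}). At full strength, the mean-square constant for a general norm on the outputs is the $K$-convexity constant of that norm.
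\item \textbf{Guarantees for other moments, with sharp orders} (Section~\ref{sec:moments}). Theorem~\ref{thm:orders} finds the order of the constant in both $p$ and $L$. Half strength, the default in \cite{qep}, costs the square of what full strength costs. Theorem~\ref{thm:general} gives a depth-independent bound for arbitrary linear networks, including those with bottlenecks.
\item \textbf{Lower bounds for the actual dithered quantizer} (Section~\ref{sec:dither}). Only the squared loss is protected (Theorem~\ref{thm:loss}). The worst-case error, the largest output error and the typical error can each grow by an unbounded factor (Theorems~\ref{thm:high}, \ref{thm:max} and~\ref{thm:typical}). Proposition~\ref{prop:U} resolves the entry of \cite[Table~1]{guo} marked open for uniform dither.
\end{enumerate}

\paragraph{Scope.} The networks are linear, the calibration input is fixed and the correction is undamped. Every counterexample satisfies the hypotheses of \cite[Theorem~8]{guo}, so compensation does no harm in it in mean-square Frobenius error. The examples are constructed, and we make no claim about trained models. The martingale inequalities we use are classical.

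\section{Setting}\label{sec:setting}

A network of depth $L$ has a calibration matrix $X_1$, whose columns are samples, and teacher activations $X_{l+1}=W_lX_l$. Given rounding errors $E_l$ and a fixed schedule $\alpha\in[0,1]^L$, the two schemes start from $Y_1=Z_1=X_1$ and compute
\[
Y_{l+1}=(W_l+E_l)Y_l,\qquad
Z_{l+1}=\bigl[W_l+\alpha_lW_l(X_l-Z_l)Z_l^\top(Z_lZ_l^\top)^{+}+E_l\bigr]Z_l .
\]
Here $+$ is the pseudo-inverse. It is a true inverse in all our counterexamples. If $P_l$ is the orthogonal projection onto the row space of $Z_l$, then
\begin{equation}\label{eq:Z}
Z_{l+1}=A_lZ_l+\alpha_lX_{l+1}P_l,\qquad A_l=(1-\alpha_l)W_l+E_l .
\end{equation}
The output errors are $\DB=Y_{L+1}-X_{L+1}$ and $\DQ=Z_{L+1}-X_{L+1}$. We write $\nrm{D}_p=(\E\fro{D}^p)^{1/p}$, with the essential supremum for $p=\infty$. Put $p^*=\max\{p,p/(p-1)\}$, with $p^*=\infty$ for $p\in\{1,\infty\}$. Logarithms are natural, and $c,C$ denote positive absolute constants.

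\paragraph{Rounding errors.} The errors are \emph{symmetric} if $E_1,\dots,E_L$ are bounded and independent and each $E_l$ has the law of $-E_l$. Entries of one matrix may be dependent. The two schemes have the same error law, and we compare only the distributions of their outputs, so we may use the same matrices $E_l$ in both.

\emph{Uniform dither} is the case in which all entries are independent and uniform on centred intervals of positive length. This is exactly the law produced by subtractive dither on unbounded grids with steps fixed in advance, whatever the targets \cite{schuchman,graystockham}. The dither is \emph{row-wise} if each row of each matrix has a single step, as in per-channel quantization. Throughout, the $\xi_l$ are independent and uniform on $[-1,1]$, and the $\eps_l$ are independent fair signs.

\paragraph{Networks.} As in \cite[Corollary~10]{guo}, a network has a \emph{common row space} if $X_lP_l=X_l$ almost surely whenever $\alpha_l>0$. In that case $Z_l$ equals the solution of
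\begin{equation}\label{eq:Zt}
\Zt_1=X_1,\qquad \Zt_{l+1}=A_l\Zt_l+\alpha_lX_{l+1},
\end{equation}
and $\DQ$ equals $\Dt:=\Zt_{L+1}-X_{L+1}$. We define $\Zt_l$ and $\Dt$ in this way for every network. A network is \emph{regular of width $d$} if $Z_1,\dots,Z_L$ are almost surely invertible $d\times d$ matrices. Then $P_l=I$, so it has a common row space.

\paragraph{Summary of the results.} Table~\ref{tab:map} lists the factors by which QEP can be worse than BASE.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}p{5.0cm}p{4.3cm}p{5.7cm}@{}}
\toprule
Criterion & Symmetric errors & Lower bound for uniform dither\\
\midrule
$L^2$ & $1$ \cite{guo} & $1$\\
$L^p$, $1\le p\le\infty$, any schedule & $\Theta(\min\{p^*,L\})$ & $c\min\{p/\log p,L\}$ for $p\ge2$\\
$L^p$, $1\le p\le\infty$, full strength & $\Theta(\min\{p^*,L\}^{1/2})$ & $c\min\{p/\log p,L\}^{1/2}$ for $p\ge2$\\
$L^p$, fixed $0<p<1$ & $e^{\Theta(L)}$ & $e^{\Omega(L)}$, also in probability\\
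Largest of $m$ outputs, any schedule & $\Theta(\log m)$ & $c\log m/\log\log m$\\
Largest of $m$ outputs, full strength & $\Theta(\sqrt{\log m})$ & $c\sqrt{\log m/\log\log m}$\\
\bottomrule
\end{tabular}
\caption{The supremum of the ratio of the two errors over networks with a common row space. The last two rows use the root mean square of the largest output error and allow any depth. Without a common row space, the ratio in $L^p$ is at most $(p^*-1)^3$ for $1<p<\infty$.}\label{tab:map}
\end{table}

\section{Compensation as an operator}\label{sec:operator}

We first express $\Dt$ through $\DB$ by a formula that involves no weights. We then show that networks realize the full norm of the resulting operator.

\subsection{An exact identity}

For $S\subseteq\{1,\dots,L\}$ let $w_S=M_L\cdots M_1X_1$, where $M_l=E_l$ for $l\in S$ and $M_l=W_l$ otherwise. For a sign vector $\eps$ write $\eps E=(\eps_1E_1,\dots,\eps_LE_L)$ and $\eps_S=\prod_{l\in S}\eps_l$, so that $w_S(\eps E)=\eps_Sw_S(E)$. A vector-valued function on $\{-1,1\}^L$ has a unique expansion $f=\sum_S\widehat f(S)\eps_S$. Define
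\[
T_\alpha f=\sum_{S\ne\emptyset}m_\alpha(S)\widehat f(S)\eps_S,\qquad
m_\alpha(S)=\prod_{l>\min S,\ l\notin S}(1-\alpha_l),\qquad
\Delta_jf=\sum_{\min S=j}\widehat f(S)\eps_S .
\]
The function $\Delta_jf$ depends only on $\eps_j,\dots,\eps_L$ and is odd in $\eps_j$. Hence $\Delta_Lf,\dots,\Delta_1f$ are martingale differences when the layers are revealed from last to first. Their sum is $f-\E f$.

\begin{proposition}[Operator identity]\label{prop:identity}
Fix $E$ and put $f(\eps)=\DB(\eps E)$. Then $f$ has mean zero and $\Dt(\eps E)=T_\alpha f(\eps)$. Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item If $\theta_1,\dots,\theta_L$ are independent signs with $\E\theta_l=1-\alpha_l$, then for every function $g$
\begin{equation}\label{eq:average}
T_\alpha g(\eps)=\E_\theta\sum_{j=1}^L\theta_j\theta_{j+1}\cdots\theta_L\,(\Delta_jg)(\theta\eps).
\end{equation}
\item The products $\eta_j=\eps_j\cdots\eps_L$ are independent fair signs. At full strength, $\alpha=\mathbf 1$, the operator is the Rademacher projection $T_{\mathbf 1}g=\sum_j\E[\eta_jg]\,\eta_j$.
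\end{enumerate}
\end{proposition}

\begin{proof}
Expanding the product gives $\DB=\sum_{S\neq\emptyset}w_S$. By \eqref{eq:Zt},
\begin{equation}\label{eq:Dt}
\Zt_{l+1}-X_{l+1}=A_l(\Zt_l-X_l)+E_lX_l .
\end{equation}
Therefore $\Dt=\sum_jA_L\cdots A_{j+1}E_jX_j=\sum_{S\ne\emptyset}m_\alpha(S)w_S$, which is the first claim.

It suffices to check (i) for $g=\eps_S$ with $S\neq\emptyset$. If $\min S=j$, the right-hand side is $\eps_S\,\E[\theta_j\cdots\theta_L\,\theta_S]=m_\alpha(S)\eps_S$. For (ii), the map $\eps\mapsto\eta$ is a bijection of the cube. Also $m_{\mathbf 1}(S)$ equals $1$ on the sets $\{j,\dots,L\}$ and $0$ on all others.
\end{proof}

\subsection{From models to networks}

It is convenient to build examples with one sample and with most weights left exact. A \emph{model} of width $d$ consists of a vector $x\in\R^d\setminus\{0\}$, weights $W_l$ and symmetric errors $E_l$. The matrices are $d\times d$, except that the last layer may have any number of rows. The errors of the model are the vectors $\DB$ and $\Dt$ computed with $X_1=x$. A model has \emph{rank one} if $E_l=\xi_lu_lv_l^\top$ for fixed vectors $u_l,v_l$, possibly zero.

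A class of networks \emph{realizes} a model if, for every $\gamma>0$, it contains a network with the same schedule whose errors $\DB$ and $\DQ$ are almost surely within $\gamma$ of the model's errors, padded with zero columns.

\begin{lemma}[Realization]\label{lem:real}
The following classes of regular networks of width $d$ realize models of width $d$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item Networks with symmetric errors realize every model.
\item Networks with row-wise dither realize every rank-one model, up to an orthogonal change of output coordinates.
\item Networks with uniform dither realize every direct sum of independent rank-one models, up to such a change within each summand.
\end{enumerate}
\end{lemma}

The proof combines a change of basis with a small perturbation and is given in Appendix~\ref{app:real}.

\subsection{The best constant}

For a normed space $V=(\R^m,\nrm{\cdot}_V)$ put
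\[
\tau_p(\alpha;V)=\sup\bigl\{\nrm{T_\alpha f}_{L^p(V)}:\ \E f=0,\ \nrm{f}_{L^p(V)}\le1\bigr\},\qquad \tau_p(\alpha)=\tau_p(\alpha;\R).
\]
For a matrix $D$ with $m$ rows, let $\nrm{D}_V^2$ be the sum of the squared $V$-norms of its columns.

\begin{theorem}[Best constant]\label{thm:exact}
Fix a schedule $\alpha$. Among networks with symmetric errors and a common row space:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item for $1\le p\le\infty$, the smallest $\kappa$ for which $\nrm{\DQ}_p\le\kappa\nrm{\DB}_p$ always holds is $\tau_p(\alpha)$;
\item for outputs in $V$, the smallest $\kappa$ for which $\E\nrm{\DQ}_V^2\le\kappa^2\,\E\nrm{\DB}_V^2$ always holds is $\tau_2(\alpha;V)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a Euclidean space $H$ we have $\tau_p(\alpha;H)=\tau_p(\alpha)$. To see this, apply the scalar inequality to $\langle h,f\rangle$. Then average its $p$th power over a standard Gaussian $h$ if $p<\infty$, or maximize over unit vectors $h$ if $p=\infty$.

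If $\eps$ is independent of $E$, then $\eps E$ has the law of $E$. Conditioning on $E$ and applying Proposition~\ref{prop:identity} gives the upper bound in (i). The same argument, applied to each column, gives the upper bound in (ii).

Conversely, let $f:\{-1,1\}^L\to\R^m$ have mean zero. We use the standard encoding of a polynomial as a matrix product. Take a hidden space with basis $e_S$, $S\subseteq\{1,\dots,L-1\}$, and input $x=e_\emptyset$. For $l<L$ put $W_l=I$ and $E_le_S=\eps_le_{S\triangle\{l\}}$, so that $Y_L=\sum_S\eps_Se_S$. Put $W_Le_S=\widehat f(S)$ and $E_Le_S=\eps_L\widehat f(S\cup\{L\})$. The teacher output is $\widehat f(\emptyset)=0$. Hence $\DB=f$, and $\Dt=T_\alpha f$ by Proposition~\ref{prop:identity}. Lemma~\ref{lem:real}(i) completes the proof.
\end{proof}

\begin{remark}[$K$-convexity]\label{rem:K}
Replacing $f$ by its odd part in $\eps_L$ makes its mean zero, does not increase its norm and leaves $T_{\mathbf 1}f$ unchanged. So at full strength the condition $\E f=0$ can be dropped, and $\sup_L\tau_2(\mathbf 1;V)$ is by definition the $K$-convexity constant of $V$ \cite{maureypisier}. Pisier proved that this constant is at most $C\log(m+1)$ in dimension $m$ \cite[Chapter~2]{pisier}. Bourgain constructed norms attaining this order \cite{bourgain}. By Theorem~\ref{thm:exact}(ii), both results carry over to full-strength compensation.
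\end{remark}

\section{Other moments}\label{sec:moments}

We use Burkholder's inequality \cite{burkholder} in the following form. Let $(a_j)$ and $(b_j)$ be martingale difference sequences for one filtration, with values in Hilbert spaces, such that $\nrm{b_j}\le\nrm{a_j}$ almost surely. Then
\begin{equation}\label{eq:burk}
\Bigl\lVert\sum_jb_j\Bigr\rVert_p\le(p^*-1)\Bigl\lVert\sum_ja_j\Bigr\rVert_p\qquad(1<p<\infty).
\end{equation}
We also use Khintchine's inequalities: a real linear combination $g$ of independent signs satisfies $\nrm{g}_1\ge\nrm{g}_2/\sqrt3$, and $\nrm{g}_p\le\sqrt{p-1}\,\nrm{g}_2$ for $2\le p<\infty$.

\subsection{Sharp orders with a common row space}

\begin{theorem}[Order of the best constant]\label{thm:orders}
Let $1\le p\le\infty$ and $K=\min\{p^*-1,L\}$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item Every schedule satisfies $\tau_p(\alpha)\le K$.
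\item If all strengths equal $a\in(0,1)$, then $\tau_p(\alpha)\ge c_aK$, where $c_a>0$ depends only on $a$.
\item At full strength, $\frac17\sqrt K\le\tau_p(\mathbf 1)\le\sqrt K$. For $p\in\{1,\infty\}$,
\[
\tau_p(\mathbf 1)=\E\lvert\eps_1+\dots+\eps_L\rvert\sim\sqrt{2L/\pi}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Fix $\theta$ in \eqref{eq:average}. The point $\theta\eps$ is uniform on the cube, and the coefficients $\theta_j\cdots\theta_L$ are fixed signs. So \eqref{eq:burk} and Minkowski's inequality give $\tau_p(\alpha)\le p^*-1$. The operator $\Delta_j$ averages over $\eps_1,\dots,\eps_{j-1}$ and takes the odd part in $\eps_j$. It is therefore a contraction on $L^p$, and \eqref{eq:average} also gives $\tau_p(\alpha)\le L$.

At full strength and for $2\le p<\infty$,
\[
\nrm{T_{\mathbf 1}f}_p\le\sqrt{p-1}\,\nrm{T_{\mathbf 1}f}_2\le\sqrt{p-1}\,\nrm{f}_2\le\sqrt{p-1}\,\nrm{f}_p .
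\]
Every $T_\alpha$ is self-adjoint, so duality covers $1<p<2$. Moreover $T_{\mathbf 1}$ is convolution with $\sum_j\eta_j$. Its norm is thus at most $\E\lvert\sum_j\eta_j\rvert\le\sqrt L$, and it equals $\E\lvert\sum_j\eta_j\rvert$ on $L^1$ and $L^\infty$. By Remark~\ref{rem:K} this norm is $\tau_p(\mathbf 1)$.

\emph{Lower bounds.} Let all strengths equal $a\in(0,1]$. Since $T_\alpha f=T_\alpha(f-\E f)$, the norm of $T_\alpha$ on the whole of $L^p$ is at most $2\tau_p(\alpha)$. By self-adjointness this norm is the same for conjugate exponents, so in bounding it below we may assume $p\le2$.

Put $k=\min\{\lfloor p^*\rfloor,L\}\ge K$ and $f=\prod_{l>L-k}(1+\eps_l)$. Then $\nrm{f}_p=2^{k/p^*}\le2$. Apply Proposition~\ref{prop:identity} to the scalar model with unit input, unit weights and errors $\eps_l$ in the last $k$ layers only. It gives $T_\alpha f=z_k-1$, where
\[
z_0=1,\qquad z_i=(1-a+\eps_{L-k+i})\,z_{i-1}+a .
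\]
Hence $\tau_p(\alpha)\ge\frac14\E\lvert z_k-1\rvert$. If $a=1$, then $z_k-1$ is a sum of $k$ independent signs, and $\tau_p(\mathbf 1)\ge\frac14\sqrt{k/3}\ge\frac17\sqrt K$.

Now let $0<a<1$. Averaging over the next sign gives
\begin{equation}\label{eq:drift}
\E\lvert z_{i+1}\rvert=\E\max\bigl\{\lvert z_i\rvert,\ \lvert(1-a)z_i+a\rvert\bigr\}\ge\E\lvert z_i\rvert+\tfrac a2\,\Prob\bigl(0\le z_i\le\tfrac12\bigr).
\end{equation}
We show that the last probability stays bounded below. With $\lambda=\frac12(\sqrt{2-a}+\sqrt a)<1$ we have $\E\lvert z_{i+1}\rvert^{1/2}\le\lambda\,\E\lvert z_i\rvert^{1/2}+1$. So $\E\lvert z_i\rvert^{1/2}\le1/(1-\lambda)$, and $\Prob(\lvert z_i\rvert\le R)\ge\frac12$ for all $i$, where $R=4/(1-\lambda)^2$.

A negative sign applies the contraction $z\mapsto a(1-z)$, whose fixed point $a/(1+a)$ lies in $(0,\frac12)$. Hence some number $r=r(a)$ of consecutive negative signs maps $[-R,R]$ into $[0,\frac12]$. The probability in \eqref{eq:drift} is then at least $2^{-r-1}$ for $i\ge r$. Summing gives
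\[
\E\lvert z_k-1\rvert\ge\E\lvert z_k\rvert-1\ge a\,2^{-r-2}(k-r).
\]
This proves (ii) when $k\ge2r$. For smaller $k$ it is enough that $\tau_p(\alpha)\ge1$, which holds because $T_\alpha\eps_L=\eps_L$.
\end{proof}

The theorem transfers tail bounds from one scheme to the other. For instance, suppose $\fro{\DB}\le M$ almost surely. Markov's inequality with $p=t\ge2$ gives $\Prob(\fro{\DQ}>etM)\le e^{-t}$ at every depth. At full strength the threshold improves to $e\sqrt t\,M$.

\subsection{Arbitrary linear networks}

After a bottleneck the row spaces of $X_l$ and $Z_l$ differ, and $\DQ$ need not be a polynomial in the errors. A depth-independent comparison still holds.

\begin{theorem}[All linear networks]\label{thm:general}
For every linear network with symmetric errors and every schedule, $\nrm{\DQ}_p\le\kappa\nrm{\DB}_p$ holds with
\[
\kappa=(p^*-1)^3\quad(1<p<\infty),\qquad \kappa=\tfrac12L(L+1)\quad(1\le p\le\infty),\qquad \kappa=2^{L/p}\quad(0<p<1).
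\]
\end{theorem}

At $p=2$ the first constant is $1$, in agreement with \cite{guo}.

\begin{proof}
We first show that $Z_l=\Zt_lP_l$. This holds for $l=1$. If it holds at $l$, then \eqref{eq:Z} gives $Z_{l+1}=\Zt_{l+1}P_l$. Hence $P_lP_{l+1}=P_{l+1}$, and $Z_{l+1}=Z_{l+1}P_{l+1}=\Zt_{l+1}P_{l+1}$.

Put
\[
G_l=W_L\cdots W_l(Z_l-X_l),\qquad n_l=W_L\cdots W_{l+1}E_l\Zt_l,\qquad b_l=W_L\cdots W_{l+1}E_lY_l .
\]
Then $G_1=0$, $G_{L+1}=\DQ$, $\sum_lb_l=\DB$, and by \eqref{eq:Z}
\begin{equation}\label{eq:G}
G_{l+1}=G_l(I-\alpha_lP_l)+n_lP_l .
\end{equation}
Regard $\mathbf n=(n_1,\dots,n_L)$ and $\mathbf b=(b_1,\dots,b_L)$ as vectors in an orthogonal sum of $L$ matrix spaces. Each of the next three steps costs a factor $p^*-1$.

\emph{Step 1: from $\DQ$ to $\mathbf n$.} We store in an extra coordinate the energy that the contractions remove. Let $r_1=0$ and define $r_{l+1}\ge0$ by
\[
r_{l+1}^2=r_l^2+\fro{G_l}^2-\fro{G_l(I-\alpha_lP_l)}^2 .
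\]
The vectors $(G_l,r_l)$ and $(G_l(I-\alpha_lP_l),r_{l+1})$ have equal norms and are determined by $E_1,\dots,E_{l-1}$. Let $O_l$ be the reflection that exchanges them, or the identity if they coincide. By \eqref{eq:G},
\[
(O_L\cdots O_1)^{-1}(G_{L+1},r_{L+1})=\sum_{l=1}^L(O_l\cdots O_1)^{-1}(n_lP_l,0).
\]
The $l$th summand is linear in $E_l$, with coefficients determined by earlier errors. It is thus a martingale difference, and its norm is at most $\fro{n_l}$. The vector $\mathbf n$ is the sum of the martingale differences $(0,\dots,0,n_l,0,\dots,0)$. The left-hand side has norm at least $\fro{\DQ}$, so \eqref{eq:burk} gives $\nrm{\DQ}_p\le(p^*-1)\nrm{\mathbf n}_p$.

\emph{Step 2: from $\mathbf n$ to $\mathbf b$.} Let $b_{jl}$ be the sum of the $w_S$ with $\min S=j$ and $\max S=l$, and put $\mathbf b_j=(b_{j1},\dots,b_{jL})$. Then $\mathbf b_L,\dots,\mathbf b_1$ are martingale differences for the filtration that reveals $E_L,\dots,E_1$ in this order, and their sum is $\mathbf b$. Expanding $\Zt_l$ by \eqref{eq:Dt} and taking $\theta$ as in \eqref{eq:average},
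\begin{equation}\label{eq:n}
n_l=\sum_{\max S=l}\Bigl(\prod_{\min S<i<l,\ i\notin S}(1-\alpha_i)\Bigr)w_S
=\E_\theta\sum_{j\le l}\theta_j\cdots\theta_l\,b_{jl}(\theta E).
\end{equation}
Fix $\theta$ and write $\theta_j\cdots\theta_l=(\theta_j\cdots\theta_L)(\theta_{l+1}\cdots\theta_L)$. The second factor only changes the sign of coordinate $l$. So the vector being averaged has the same norm as $\sum_j\theta_j\cdots\theta_L\,\mathbf b_j(\theta E)$. Since $\theta E$ has the law of $E$, \eqref{eq:burk} and Minkowski's inequality give $\nrm{\mathbf n}_p\le(p^*-1)\nrm{\mathbf b}_p$.

\emph{Step 3: from $\mathbf b$ to $\DB$.} The sequences $b_l$ and $(0,\dots,0,b_l,0,\dots,0)$ are forward martingale differences with equal norms. Hence $\nrm{\mathbf b}_p\le(p^*-1)\nrm{\DB}_p$.

For the other two constants, \eqref{eq:G} gives $\fro{\DQ}\le\sum_l\fro{n_l}$. The term $b_{jl}$ is obtained from $\DB$ by averaging over the signs of the layers outside $\{j,\dots,l\}$ and taking odd parts in $E_j$ and $E_l$. So $\nrm{b_{jl}}_p\le\nrm{\DB}_p$ for $p\ge1$, and \eqref{eq:n} gives $\nrm{n_l}_p\le l\,\nrm{\DB}_p$. Summing over $l$ gives the second constant.

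Finally, $w_S=2^{-L}\sum_\eps\eps_S\DB(\eps E)$ for $S\neq\emptyset$. By \eqref{eq:n},
\[
\fro{\DQ}\le\sum_{S\neq\emptyset}\fro{w_S}\le\sum_{\eps}\fro{\DB(\eps E)} .
\]
For $p<1$ the $p$th power is subadditive, so $\E\fro{\DQ}^p\le2^L\,\E\fro{\DB}^p$.
\end{proof}

\begin{remark}[Fixed rounding errors]\label{rem:fixed}
Guo showed that QEP can be worse than BASE for given error matrices, contrary to a claim in \cite{qep}. Applying the case $p=\infty$ to the errors $\eps_lE_l$ gives a substitute that holds for every $E$:
\[
\fro{\DQ(E)}\le\tfrac12L(L+1)\max_\eps\fro{\DB(\eps E)} .
\]
If the trajectory has a common row space, then $\DQ(E)=\Dt(E)$ and the factor improves to $L$, or to $\sqrt L$ at full strength. Theorem~\ref{thm:high} shows that these two orders remain necessary even if the maximum runs over all errors of at most half a step.
\end{remark}

\begin{remark}[Symmetry cannot be dropped]
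Let the errors be independent copies of a scalar $\zeta$ equal to $2$ with probability $\frac13$ and to $-1$ otherwise. They are centred, so \cite[Theorem~8]{guo} allows them. Fix $p\in(1,\infty)\setminus\{2\}$ and a constant strength $a>0$. The derivative of $\E\lvert w+\zeta\rvert^p$ at $w=0$ is $p(2^{p-1}-2)/3\ne0$. So for small $w$ of the right sign,
\[
\nu:=\nrm{(1-a)w+\zeta}_p>\mu:=\nrm{w+\zeta}_p\qquad\text{and}\qquad\lvert w\rvert\le\nu/3 .
\]
Take $X_1=1$, $W_l=w$ for $l<L$ and $W_L=0$. Each value of $\Zt_l$ is a polynomial in $w$ that is non-zero at $w=0$. By avoiding countably many $w$ we make the network regular. Then $\nrm{Y_L}_p=\mu^{L-1}$, while $\nrm{Z_{l+1}}_p\ge\nu\nrm{Z_l}_p-\lvert w\rvert^l$ gives $\nrm{Z_L}_p\ge\frac12\nu^{L-1}$. The ratio of the output errors in $L^p$ is at least $\frac12(\nu/\mu)^{L-1}$.
\end{remark}

\section{Uniform dither: how the comparison fails}\label{sec:dither}

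The extremal networks above have errors close to random signs, possibly shared by many weights. This section gives lower bounds for the actual dithered quantizer.

\subsection{Only the squared loss is protected}

\begin{theorem}[Characterization of the loss]\label{thm:loss}
Let $\phi:[0,\infty)\to\R$ be continuous, let $L=3$, and fix a schedule with $\alpha_2>0$. The inequality
\[
\E\,\phi\bigl(\fro{\DQ}\bigr)\le\E\,\phi\bigl(\fro{\DB}\bigr)
\]
holds for all regular networks of width $2$ with row-wise dither if and only if $\phi(r)=\phi(0)+\beta r^2$ for some $\beta\ge0$.
\end{theorem}

In particular, the comparison of $p$th moments fails at depth three for every $p\in(0,\infty)$ other than $2$.

\begin{proof}
Sufficiency is the mean-square guarantee. For necessity, Lemma~\ref{lem:real}(ii) and the continuity of $\phi$ extend the inequality to rank-one models of width $2$. For $y,w\in\R$ and $0<t<b$, take $x=(b,1)^\top$ and
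\[
W_1=I,\quad W_2=e_1\bigl(\tfrac wt,\ y-\tfrac{wb}t\bigr),\quad W_3=0,\qquad
E_1=t\xi_1e_1e_2^\top,\quad E_2=\xi_2e_1e_1^\top,\quad E_3=\xi_3e_1^\top .
\]
Then $\DB=\xi_3\,[\,y+w\xi_1+\xi_2(b+t\xi_1)\,]$, and $\Dt$ is the same expression with $(1-\alpha_2)w$ in place of $w$. Put
\[
\Phi(z)=\E\,\phi(\lvert\xi_3z\rvert),\qquad h(w)=\E\,\Phi\bigl(y+w\xi_1+\xi_2(b+t\xi_1)\bigr).
\]
The function $\Phi$ is even and continuous. The hypothesis says that $h((1-\alpha_2)w)\le h(w)$ for all real $w$.

For $r>0$, the function $y\mapsto\E\,\Phi(y+r\xi_2)$ has the continuous derivative
\[
\psi(y,r)=\frac{\Phi(y+r)-\Phi(y-r)}{2r}.
\]
Since $b+t\xi_1\ge b-t>0$, the function $h$ is differentiable. We have $0\le h(w)-h((1-\alpha_2)w)=\alpha_2h'(0)w+o(w)$ for both signs of $w$. Therefore
\[
0=h'(0)=\E\bigl[\xi_1\psi(y,b+t\xi_1)\bigr]=\frac1{2t^2}\int_0^tu\,\bigl[\psi(y,b+u)-\psi(y,b-u)\bigr]\,du .
\]
Differentiating the integral in $t$ gives $\psi(y,b+t)=\psi(y,b-t)$ whenever $0<t<b$. So $\psi(y,r)=g(y)$ does not depend on $r$.

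Because $\Phi$ is even, $\Phi(y+r)-\Phi(y-r)$ is symmetric in $y$ and $r$. Thus $rg(y)=yg(r)$ for $y,r>0$, and $g(y)=g(1)y$. Taking $r=y$ gives $\Phi(2y)-\Phi(0)=2g(1)y^2$. In other words $\Phi(z)=\phi(0)+\frac13\beta z^2$ with $\beta=\frac32g(1)$. Differentiating $r\Phi(r)=\int_0^r\phi$ yields $\phi(r)=\phi(0)+\beta r^2$. Finally $h(w)=h(0)+\frac19\beta w^2$, so the hypothesis forces $\beta\ge0$.
\end{proof}

\subsection{High moments and the worst case}

In the next two rank-one models, the error of BASE stays bounded for every realization because the weights counteract its growth. Compensation weakens this restoring effect, and the error accumulates.

\begin{example}[Constant strength]\label{ex:rot}
Let the depth be $k$ and let all strengths equal $a\in(0,1]$. Put $s=\sqrt{a/(3k)}$, $t=\sqrt{1-s^2}$, $x=e_1$ and
\[
W_l=\begin{pmatrix}t&-s\\0&0\end{pmatrix},\qquad E_l=\xi_l\begin{pmatrix}0&0\\s&t\end{pmatrix}.
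\]
Both $W_l+E_l$ and $A_l$ are a rotation followed by a diagonal contraction. As $X_l=t^{l-1}e_1$, we have $\fro{\DB}\le2$ for every realization.

Now set every $\xi_l$ to $1$ and write $\Zt_l-X_l=(u_l,v_l)^\top$. By \eqref{eq:Dt},
\[
u_{l+1}=(1-a)(tu_l-sv_l),\qquad v_{l+1}=tv_l+s(u_l+t^{l-1}),\qquad u_1=v_1=0 .
\]
Each layer adds at most $s$ to the norm of the error, so $\lvert v_l\rvert\le ks$. The first recursion then gives $\lvert u_l\rvert\le(1-a)ks^2/a$. Since $t^{k-1}\ge1-ks^2$,
\[
v_{k+1}=s\sum_{l=1}^kt^{k-l}(u_l+t^{l-1})\ge ks\Bigl(1-\frac{ks^2}a\Bigr)=\tfrac23ks\ge\tfrac13\sqrt{ak}.
\]
Thus $\max_\xi\fro{\Dt}\ge\frac13\sqrt{ak}$.
\end{example}

\begin{example}[Alternating strength]\label{ex:alt}
Let the depth $k$ be even, let the strengths be $0,1,\dots,0,1$, and take $x=(-\frac15,0,1)^\top$. With $\sigma_l=(1-\xi_l)/4\in[0,\frac12]$, let $W_l+E_l$ be the map
\[
(u,v,h)\mapsto
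\begin{cases}
\bigl(u-\sigma_l(u+h),\ -\sigma_l(u+h),\ h\bigr),& l\text{ odd},\\
(\xi_lu+v,\ 0,\ h),& l\text{ even},
\end{cases}
\]
and let $W_l$ be its value at $\xi_l=0$. Each $E_l$ has rank one, and the teacher returns to $x$ after every pair of layers.

Suppose BASE enters an odd layer with $\lvert u\rvert\le1$ and $h=1$. Its output $(u',v',1)$ satisfies
\[
\lvert u'\rvert+\lvert v'\rvert=\max\{\lvert u'-v'\rvert,\lvert u'+v'\rvert\}=\max\{\lvert u\rvert,\lvert(1-2\sigma_l)u-2\sigma_l\rvert\}\le1 .
\]
So the first coordinate is again in $[-1,1]$ after the even layer. Hence $\fro{\DB}\le\frac65$ for every realization.

Now set every $\xi_l$ to $1$ in \eqref{eq:Zt}. An odd layer fixes $(u,0,1)$. An even layer maps it to $E_l(u,0,1)^\top+x=(u-\frac15,0,1)^\top$. Thus $\max_\xi\fro{\Dt}\ge k/10$.
\end{example}

These large values are not confined to a null set. The vector $\Dt$ is affine in each $\xi_l$. Its norm therefore attains its maximum $M$ at a vertex $\xi^*$ of $[-1,1]^k$, and each partial derivative has norm at most $M$. If $\lvert\xi_l-\xi_l^*\rvert\le1/(2k)$ for all $l$, the norm is at least $M/2$. Hence
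\begin{equation}\label{eq:corner}
\Prob\bigl(\fro{\Dt}\ge M/2\bigr)\ge(4k)^{-k}.
\end{equation}

\begin{theorem}[High moments and the worst case]\label{thm:high}
Let $2\le p\le\infty$ and $K=\min\{p/\log p,L\}$, with $K=L$ for $p=\infty$. There are regular networks of depth $L$ with row-wise dither such that:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item at width $3$, with strengths alternating between $0$ and $1$, $\nrm{\DQ}_p\ge cK\nrm{\DB}_p>0$;
\item at width $2$, with any given constant strength $a\in(0,1]$, $\nrm{\DQ}_p\ge c\sqrt{aK}\,\nrm{\DB}_p>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $K<6$, use a model whose only error is in the last layer, for which the ratio is $1$. Otherwise put $k=2\lfloor K/6\rfloor$, so that $K/6\le k\le K/3$. For finite $p$ we have $\log(4k)\le\log(4p)\le3\log p$, and hence $k\log(4k)\le p$.

Place $L-k$ exact identity layers before Example~\ref{ex:alt} or Example~\ref{ex:rot}. Their strengths have no effect. Then $\nrm{\DB}_p\le2$, and \eqref{eq:corner} gives $\nrm{\Dt}_p\ge M/(2e)$, with $M\ge k/10$ or $M\ge\frac13\sqrt{ak}$ respectively. Apply Lemma~\ref{lem:real}(ii).
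\end{proof}

Together with Theorem~\ref{thm:orders}, this determines the worst-case factor for row-wise dither in networks with a common row space. It is $\Theta(L)$ over all schedules and $\Theta(\sqrt L)$ at full strength.

\subsection{The largest output error}

In a wide network, an event that is rare for one output is likely to occur for some output.

\begin{theorem}[Largest output error]\label{thm:max}
Let $V=\ell_\infty^m$, with $m$ sufficiently large.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item The best mean-square constants of Theorem~\ref{thm:exact}(ii) satisfy
\[
\sup_{L,\alpha}\tau_2(\alpha;V)=\Theta(\log m),\qquad \sup_L\tau_2(\mathbf 1;V)=\Theta(\sqrt{\log m}).
\]
\item There is a regular network of width $m$, with uniform dither and alternating strengths, in which $\nrm{\DB}_V\le3$ almost surely and
\[
\Prob\Bigl(\nrm{\DQ}_V\ge c\,\frac{\log m}{\log\log m}\Bigr)\ge1-e^{-\sqrt m/4}.
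\]
For each constant strength $a\in(0,1]$ there is such a network with threshold $c\sqrt{a\log m/\log\log m}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k$ be the largest even integer with $(4k)^k\le\sqrt m$. It has order $\log m/\log\log m$. Take the direct sum of $\lfloor m/3\rfloor$ independent copies of Example~\ref{ex:alt} or Example~\ref{ex:rot}, and pad it with zero coordinates to width $m$. Every copy has a BASE error of Euclidean norm at most $2$. By \eqref{eq:corner}, the probability that no copy has $\fro{\Dt}\ge M/2$ is at most
\[
\exp\bigl(-\lfloor m/3\rfloor/\sqrt m\bigr)\le e^{-\sqrt m/4}.
\]
A copy with $\fro{\Dt}\ge M/2$ has, in any orthonormal basis, a coordinate of modulus at least $M/(2\sqrt3)$. Lemma~\ref{lem:real}(iii) gives (ii).

If the $\xi_l$ are replaced by fair signs, the maximizing vertex has probability $2^{-k}$. We may then take $k$ of order $\log m$, which gives the lower bounds in (i).

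For the upper bounds put $q=\log m\ge2$. The norms of $\ell_q^m$ and $\ell_\infty^m$ differ by a factor of at most $e$. Let $\beta_p(F)$ be the best constant in $\nrm{\sum_j\pm a_j}_{L^p(F)}\le\beta\nrm{\sum_ja_j}_{L^p(F)}$ for martingale differences $a_j$ in a normed space $F$. By \eqref{eq:average}, $\tau_2(\alpha;F)\le\beta_2(F)$. Applying \eqref{eq:burk} to each coordinate gives $\beta_q(\ell_q^m)\le q-1$. Also $\beta_2(F)\le C\beta_q(F)$ for every $F$ and every $q\ge2$ \cite[Theorem~4.2.3]{hnvw}. Hence $\tau_2(\alpha;V)\le C\log m$.

At full strength, Khintchine's inequality for each coordinate $f_i$ of $f$ gives the classical estimate
\[
\nrm{T_{\mathbf 1}f}_{L^2(V)}\le\Bigl(\sum_i\nrm{T_{\mathbf 1}f_i}_q^q\Bigr)^{1/q}\le e\sqrt{q}\,\max_i\nrm{f_i}_2\le e\sqrt q\,\nrm{f}_{L^2(V)}.\qedhere
\]
\end{proof}

\subsection{A typical run}

Below $p=1$ the loss is exponential in the depth. Scalar layers with one common step already show this.

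\begin{theorem}[Typical error]\label{thm:typical}
Let $n=L-1\ge1$. Consider the scalar network with $X_1=W_1=\dots=W_n=1$, $W_L=0$ and $E_l=\xi_l$, and any schedule with $a=\alpha_n>0$. Put $\lambda=2\sqrt2/3<1$. However the dithers of the two schemes are coupled,
\[
\Prob\bigl(\lvert\DQ\rvert>\lambda^{-n/2}\lvert\DB\rvert\bigr)\ge1-\frac6a\,\lambda^{n/4}.
\]
For $0<p<1$,
\[
\frac{\E\lvert\DQ\rvert^p}{\E\lvert\DB\rvert^p}\ge\frac12\Bigl(\frac a8\Bigr)^p\Bigl(\frac{1+p}{2^p}\Bigr)^n,\qquad\text{where }\frac{1+p}{2^p}>1 .
\]
\end{theorem}

\begin{proof}
The network is regular, with $\DB=\xi_LY_L$ and $\DQ=\xi_LZ_L$. Here $Y_L=\prod_{l\le n}(1+\xi_l)$, so $\E Y_L^p=(2^p/(1+p))^n$. At $p=\frac12$ this equals $\lambda^n$. Markov's inequality gives $\Prob(\lvert\DB\rvert>\lambda^n)\le\lambda^{n/2}$.

For QEP, condition on $Z_n$ in $Z_L=(1-a+\xi_n)Z_n+a$. If $\lvert Z_n\rvert\ge a/4$, then $Z_L$ has conditional density at most $2/a$. Otherwise $\lvert Z_L\rvert>a/2$. In both cases
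\[
\Prob(\lvert Z_L\rvert\le r)\le4r/a\qquad\text{for all }r>0 .
\]
If $\lvert\DQ\rvert\le\lambda^{n/2}$, then $\lvert\xi_L\rvert$ or $\lvert Z_L\rvert$ is at most $\lambda^{n/4}$. This has probability at most $5\lambda^{n/4}/a$, and a union bound gives the first claim. Taking $r=a/8$ gives $\E\lvert Z_L\rvert^p\ge\frac12(a/8)^p$, and the second claim follows.
\end{proof}

The teacher ignores the hidden unit here, but the last rounding error reads it. Under BASE the unit usually decays, and its large mean square comes from rare runs. Compensation restores it in every run. The zero teacher output is inessential: by Lemma~\ref{lem:real}(ii), a second, finely quantized unit can carry any constant to the output.

\subsection{The Lipschitz bounds}

For a linear network, the error bound studied in \cite{qep,guo} is
\[
U^{\mathrm{QEP}}=\sum_{k=1}^L\Bigl(\prod_{s>k}\nrm{W_s}_{\mathrm{op}}\Bigr)\fro{Z_{k+1}-X_{k+1}},
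\]
and $U^{\mathrm{BASE}}$ is the same sum with $Y$ in place of $Z$. Guo showed that $\E(U^{\mathrm{QEP}})^2\le\E(U^{\mathrm{BASE}})^2$ can fail for sign-valued errors, and left uniform dither open. The cross terms of $U^2$ involve first absolute moments, which compensation does not protect.

\begin{proposition}[The bounds are not ordered]\label{prop:U}
Let $L=5$ and fix a schedule with $\alpha_4>0$. There is a linear network with almost surely invertible Gram matrices, and with uniform dither of one step for all weights, such that $\E(U^{\mathrm{QEP}})^2>\E(U^{\mathrm{BASE}})^2$.
\end{proposition}

\begin{proof}
Take $X_1=\diag(1,\rho,\dots,\rho)$ of size $d$, and
\[
W_1=I_d,\qquad W_2=e_1^\top,\qquad W_3=W_4=1,\qquad W_5=w:=\Lambda\sqrt{3/d}.
\]
Let the errors be uniform on $[-\rho,\rho]$ in layer $2$ and on $[-1,1]$ elsewhere. Multiplying $W_2$ and $E_2$ by $1/\rho$ multiplies both bounds by $1/\rho$ and makes all steps equal. So it suffices to treat this network. Its Gram matrices are almost surely invertible, and $P_2=I$.

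Write $\xi_1=(E_1)_{11}$ and $\xi_l=E_l$ for $l\ge3$. Put
\[
z_3=1+(1-\alpha_2)\xi_1,\qquad z_{l+1}=(1-\alpha_l+\xi_l)z_l+\alpha_l\quad(l=3,4).
\]
These variables are bounded and almost surely non-zero, and they have mean $1$. As $\rho\to0$, induction in \eqref{eq:Z} gives $Z_l\to z_le_1^\top$ and $P_l\to e_1e_1^\top$ almost surely for $l=3,4,5$. So $U^{\mathrm{QEP}}$ converges boundedly to
\[
w\Bigl(\nrm{E_1e_1}+\sum_{l=3}^5\lvert z_l-1\rvert\Bigr)+\bigl\lvert\xi_5z_5+(1-\alpha_5)w(z_5-1)\bigr\rvert .
\]
Now let $d\to\infty$. By the law of large numbers this expression converges in probability, and boundedly, to $\Lambda+\lvert\xi_5z_5\rvert$. The second moment of the limit is $\Lambda^2+\Lambda\,\E\lvert z_5\rvert+\frac13\E z_5^2$.

BASE is the case $\alpha=0$. There $z_5=(1+\xi_1)(1+\xi_3)(1+\xi_4)\ge0$, so $\E\lvert z_5\rvert=1$. For QEP, $z_4$ is non-constant with mean $1$, so it exceeds $1$ with positive probability. On that event, $z_5$ equals $\alpha_4(1-z_4)<0$ at $\xi_4=-1$. Thus $z_5$ is negative with positive probability, and $\E\lvert z_5\rvert>1$. Choose $\Lambda$ large, then $d$ large, then $\rho$ small.
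\end{proof}

\section{Limitations and open questions}

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item For uniform dither our bounds match in the worst case. They differ by a factor $\log p$ for large finite $p$ and by $\log\log m$ for the largest output, or by the square roots at full strength. For $1\le p<2$ we show that the constant for dither exceeds $1$, but not whether it is bounded in the depth at $p=1$.
\item The linear lower bound for dither uses alternating strengths. At a constant strength in $(0,1)$ we place the worst-case factor for dither only between orders $\sqrt L$ and $L$.
\item We do not claim that the first two constants in Theorem~\ref{thm:general} have the best order.
\item Theorems~\ref{thm:loss} and~\ref{thm:high} use steps that differ between rows, and Theorem~\ref{thm:max}(ii) uses steps that also differ within rows. Theorem~\ref{thm:typical} and Proposition~\ref{prop:U} use one step.
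\item The failures come from products of errors in different layers. In a fixed network with a common row space, the first-order terms $w_{\{j\}}$ are independent and centred, and shrinking them increases no expected convex loss. Our examples therefore say little about a fixed network at very fine resolution.
\end{itemize}

\section{Related work}

The correction is that of Arai and Ichikawa \cite{qep}. The closest work is Guo's \cite{guo}, from which we take the comparison along two trajectories, the dither model and the row-space condition. Its example for the bounds $U$, with sign-valued errors, is the precursor of Proposition~\ref{prop:U}. SPFQ \cite{spfq} has high-probability network bounds, and \cite{qronostheory} gives Euclidean and entrywise layer bounds for OPTQ and Qronos. Error feedback for rounded hidden states is compared with plain rounding in \cite{echo,patel}, including in the worst case. There the disturbances are modelled as additive, so the products of weight errors studied here do not arise.

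Moment bounds for products of independent random matrices, such as the BASE trajectory, appear in \cite{hntw}. The scalar recursions in Theorems~\ref{thm:orders} and~\ref{thm:typical} are random difference equations of the kind studied by Kesten \cite{kesten}, and the typical decay of a mean-one random product is classical. Our upper bounds rest on Burkholder's inequality \cite{burkholder} and on the theory of $K$-convex and UMD spaces \cite{maureypisier,pisier,hnvw}. In particular, the order $\sqrt{\log m}$ of the $K$-convexity constant of $\ell_\infty^m$ is known. Step~1 in the proof of Theorem~\ref{thm:general} adapts the dilation argument for stochastic convolutions \cite{hs}. The small rotations of Example~\ref{ex:rot} follow the pattern of interaction-free measurement \cite{kwiat}. What we add is the identification of compensation with the operator $T_\alpha$, the resulting constants, the treatment of bottlenecks and the constructions for dither.

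\section{Conclusion}

The guarantee that compensation does no harm in a linear network holds for the squared loss and for no other continuous function of the error norm, apart from affine changes. With symmetric errors it extends to every $1<p<\infty$ at the price of a factor independent of the architecture. When the row space is preserved, the best factor is the norm of an explicit operator, of order $\min\{p^*,L\}$ at constant partial strength and of the square root of this at full strength. For the worst run, the worst output and a typical run, no constant factor is possible even with uniform dither.

\paragraph{Use of AI tools.} This paper was written by an AI system. Its claims rest on the proofs given and the cited results; no numerical experiment or formal verification was run.

\appendix
\section{Proof of Lemma~\ref{lem:real}}\label{app:real}

Both $\DB$ and $\Dt$ are polynomials in the entries of $X_1$, $W_l$ and $E_l$. Each of their columns is a linear function of the corresponding column of $X_1$. Since the errors are bounded, a uniformly small change of these entries causes a uniformly small change of both polynomials.

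\emph{(i)} Complete $x$ to an invertible matrix $(x\mid B)$ and take $X_1=(x\mid\rho B)$. Add to every entry of every $E_l$ an independent variable uniform on $[-\rho,\rho]$. The new errors are symmetric and have densities. Given the earlier layers, the quantized matrix of layer $l<L$ is a translate of $E_l$, so it is almost surely invertible. The network is therefore regular, and $\DQ=\Dt$. Let $\rho\to0$.

\emph{(ii)} After a small perturbation we may assume that all $u_l$ and $v_l$ are non-zero and that $v_l^\top u_{l-1}\ne0$ for $2\le l\le L$. A change of basis in the input space of a layer leaves both polynomials unchanged. For $2\le l\le L$, use the basis formed by $u_{l-1}$ and a basis of $v_l^\perp$. For $l=1$, use $v_1$ and a basis of $v_1^\perp$. In the output space use an orthonormal basis starting with $u_L/\nrm{u_L}$. In these coordinates $E_l=t_l\xi_le_1e_1^\top$ with $t_l\neq0$.

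Put $s_1=1$ and $s_i=\rho$ for $i>1$. Fill each zero entry $(i,j)$ of $E_l$ with an independent centred uniform variable of half-width $\lvert t_l\rvert s_is_j$, and choose $X_1$ as in (i). For small $\rho$ the polynomials are as close to those of the model as we wish.

Finally let $S=\diag(s_1,\dots,s_d)$. Replace $X_1$ by $SX_1$. Replace $(W_l,E_l)$ by $(SW_lS^{-1},SE_lS^{-1})$ for $l<L$, and $(W_L,E_L)$ by $(W_LS^{-1},E_LS^{-1})$. The polynomials are unchanged. Entry $(i,j)$ now has half-width $\lvert t_l\rvert s_i^2$, or $\lvert t_L\rvert s_i$ in the last layer, so the dither is row-wise. The network is regular by the argument of (i).

\emph{(iii)} Apply the first paragraph of (ii) to each summand. The non-zero entries of the error matrices are then independent and uniform. Fill the remaining entries with independent variables uniform on $[-\rho,\rho]$ and conclude as in (i). \qed

\end{document}
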